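\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Ah}{\widehat{A}}
\newcommand{\one}{\mathbf{1}}

\title{To Link Initialization and Robustness, Skip the Walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ennadir, Lutzeyer, Vazirgiannis and Bergou bounded the adversarial risk of a Graph Convolutional Network (GCN) in terms of its initial weights, its number of training epochs and a sum over the normalized walks of the graph. Their proof imports an earlier theorem that follows a perturbation through the network node by node. We give a self-contained proof in three short steps, none of which follows individual nodes through the network. The key observation is that the walk sum of an $n$-node graph is always at least $\sqrt n$, which is the cost of passing from the spectral norm to the Frobenius norm. In the Frobenius norm, the usual product of weight norms controls the network. The argument yields the original bound with its original constants. It also shows that the walk sum, which equals $n$ on regular graphs, can be replaced by $\sqrt n$, and that this factor is attained.
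\end{abstract}

\section{Introduction}

Small changes to the node features of a graph can alter the predictions of a GCN~\cite{kipf}, and it is natural to ask how this sensitivity depends on training. The main theorem of Ennadir et al.~\cite[Theorem~2]{ennadir} gives an answer for gradient descent on a smooth loss. After $t$ epochs, the adversarial risk of a $T$-layer GCN under feature attacks of budget $\epsilon$ is at most
\begin{equation}\label{eq:gamma}
\gamma=\epsilon\,\Big(\sum_{u\in V}\hat w_u\Big)\prod_{i=1}^T\Big(2^t\norm{W_0^{(i)}}+2^{t+1}\norm{W_*^{(i)}}\Big).
\end{equation}
Here $W_0^{(i)}$ and $W_*^{(i)}$ are the initial and limiting weights of layer $i$, and $\hat w_u$ is the total weight of the normalized walks of length $T-1$ that start at node $u$.

The existing proof has two parts. The first unrolls an inhomogeneous recursion for the weight norms and sums a geometric series. The second, which contains everything that concerns the graph, is quoted from Abbahaddou et al.~\cite{abbahaddou}. It follows the representation of each node through the rounds of message passing, and this is how the walks enter.

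The form of \eqref{eq:gamma} suggests that a proof has to relate the network to walks. We show that it does not. One can bound the network with no reference to walks, and then check, with no reference to the network, that the walk sum is large enough. Our contributions are the following:
\begin{itemize}
\item We prove \eqref{eq:gamma} from elementary linear algebra. The node-by-node analysis is replaced by a standard Lipschitz estimate and the inequality $\sum_u\hat w_u\ge\sqrt n$. The geometric series disappears once distances are measured from $W_*^{(i)}$.
\item The same proof gives the stronger bound with $\sqrt n$ in place of the walk sum, and we exhibit cases of equality.
\item We examine the roles of the symmetry of the graph and of the smoothness assumption.
\end{itemize}

\section{Related Work}

\textbf{Walk-Based Robustness Bounds.}
The walk sum comes from \cite[Theorem~4.1]{abbahaddou}, whose node-by-node proof also appears in the thesis \cite[Appendix~C.3]{thesis}. That theorem is stated for the $\ell_1$ and $\ell_\infty$ distances. Ennadir et al.~\cite{ennadir} invoke it in the $\ell_2$ setting, which is the one we treat, and add the dependence on initialization and training time.

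\textbf{Lipschitz Estimates.}
Bounding a network by the product of the operator norms of its layers goes back at least to Szegedy et al.~\cite{szegedy}. For GCNs, the inequality $\norm{\Ah}_2\le1$ for the normalized adjacency matrix is standard \cite[Lemma~A.3]{liao}, as are layerwise estimates in the Frobenius norm \cite{oono,sunlin,schmidt}. Closest to our use are Sun and Lin~\cite{sunlin}, who move from row norms to the Frobenius norm to remove degree factors from PAC-Bayesian bounds. That a gradient step on an $L$-smooth loss expands distances by at most $1+\eta L$ is also well known; see Hardt et al.~\cite{hardt}.

\textbf{Sums of Normalized Walks.}
For walks of length one in a simple graph, the walk sum is twice the Randi\'c index. Bollob\'as and Erd\H{o}s~\cite{bollobas} proved that this index is at least $\sqrt{n-1}$ for a connected graph. We need a cruder estimate that holds for every length, and obtain it from the familiar eigenvector $(\sqrt{d_u})_u$ of $\Ah$ \cite{chung,oono}. Related bounds on $\norm{\Ah^k\one}_2$ appear in the generalization analysis of Yi~\cite{yi}.

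The first two steps of our proof are therefore known estimates, which we prove again for completeness. What we add is the comparison of the walk sum with $\sqrt n$, which shows that these estimates already imply \eqref{eq:gamma}. We are not aware of an earlier proof along these lines.

\section{Graph Adversarial Robustness}\label{sec:setup}

This section fixes the model, the training assumptions and the notion of robustness, all of which are taken from \cite{ennadir}.

\subsection{Preliminaries}

Let $G=(V,E)$ be an undirected graph on $n$ nodes, possibly with self-loops, with adjacency matrix $A\in\{0,1\}^{n\times n}$ and node features $X\in\mathbb R^{n\times d}$. Write $d_u=\sum_vA_{uv}$, $D=\operatorname{diag}(d_u)$ and $\Ah=D^{-1/2}AD^{-1/2}$. The definition of $\Ah$ requires positive degrees, so $1\le d_u\le n$. A normalized walk $u_0,\dots,u_k$ has weight $\prod_{j=1}^k\Ah_{u_{j-1}u_j}$. With $\one$ the all-ones vector, the quantities in \eqref{eq:gamma} are thus the entries of
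\[
\hat w=\Ah^{\,T-1}\one .
\]
We write $\norm{\cdot}_2$ for the spectral norm and $\norm{\cdot}_F$ for the Frobenius norm. On weights and gradients, $\norm{\cdot}$ is the spectral norm; any fixed larger norm, such as $\norm{\cdot}_F$, works equally well in Theorem~\ref{thm:main}. Inequalities between vectors are entrywise.

\textbf{GCNs.}
A $T$-layer GCN with weights $W^{(1)},\dots,W^{(T)}$ computes $f(A,X)=h^{(T)}$, where
\[
h^{(0)}=X,\qquad h^{(i)}=\phi^{(i)}\big(\Ah\,h^{(i-1)}W^{(i)}\big).
\]
Each activation $\phi^{(i)}$ is $1$-Lipschitz. It may act on each entry, or on each row equipped with the Euclidean norm.

\textbf{Problem Setup.}
The weights are trained by gradient descent on an $L$-smooth loss $\mathcal L$, with learning rate $0<\eta\le1/L$, towards a local optimum $W_*$. As in \cite[Section~3.1 and Appendix~A]{ennadir}, the update and the smoothness condition are applied to each layer:
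\begin{equation}\label{eq:training}
W_{k+1}^{(i)}=W_k^{(i)}-\eta\nabla\mathcal L\big(W_k^{(i)}\big),
\qquad
\norm{\nabla\mathcal L\big(W_k^{(i)}\big)}\le L\,\norm{W_k^{(i)}-W_*^{(i)}} .
\end{equation}
The inequality expresses that the gradient is $L$-Lipschitz and vanishes at $W_*^{(i)}$. We use no other property of the loss.

\subsection{Adversarial Robustness under Feature Attacks}

A feature attack keeps the graph and the identity of its nodes fixed, and replaces $X$ by a nearby matrix $\tilde X$. For features drawn from a distribution $\mathcal D$, the adversarial risk is
\[
\mathcal R_\epsilon[f]=\mathop{\mathbb E}_{X\sim\mathcal D}\Big[\sup_{\norm{X-\tilde X}_2\le\epsilon}\norm{f(A,X)-f(A,\tilde X)}_2\Big].
\]

\begin{definition}[{\cite{ennadir}}]\label{def:robust}
We call $f$ \emph{$(\epsilon,\gamma)$-robust} when $\mathcal R_\epsilon[f]\le\gamma$.
\end{definition}

The neighborhoods in \cite{ennadir} are defined up to a relabeling of the nodes. Since a GCN is permutation equivariant, this changes nothing when outputs are compared at corresponding nodes.

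\section{On the Effect of Initialization}

We now state the theorem of \cite{ennadir}, together with the sharper bound through which our proof passes.

\begin{theorem}\label{thm:main}
Let $f$ be a $T$-layer GCN after $t\ge0$ epochs of training as in Section~\ref{sec:setup}, and put $c_i=2^t\norm{W_0^{(i)}}+2^{t+1}\norm{W_*^{(i)}}$. Whenever $\norm{X-\tilde X}_2\le\epsilon$,
\begin{equation}\label{eq:main}
\norm{f(A,X)-f(A,\tilde X)}_F\;\le\;\epsilon\sqrt n\,\prod_{i=1}^Tc_i\;\le\;\epsilon\Big(\sum_{u\in V}\hat w_u\Big)\prod_{i=1}^Tc_i .
\end{equation}
In particular, $f$ is $(\epsilon,\gamma)$-robust with $\gamma$ given by \eqref{eq:gamma}.
\end{theorem}

The complete proof is in Appendix~\ref{app:main}. It consists of three independent facts: an epoch at most doubles the distance to the optimum; a layer with weight $W$ is $\norm{W}$-Lipschitz in the Frobenius norm; and every $\hat w_u$ is at least $1/\sqrt n$.

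The middle term of \eqref{eq:main} depends on the graph only through $n$, so for given weights it also bounds the risk when the input graph is random. On a regular graph $\Ah\one=\one$ and the walk sum is $n$, so the middle term improves on \eqref{eq:gamma} by a factor of $\sqrt n$. The proof also shows that $c_i$ may be replaced by
\[
\norm{W_*^{(i)}}+(1+\eta L)^t\,\norm{W_0^{(i)}-W_*^{(i)}},
\]
which gives the refinement for small learning rates noted in \cite{ennadir}.

One might hope to shorten the argument further by staying in the spectral norm, with no factor $\sqrt n$ at all. This fails, because an entrywise $1$-Lipschitz activation need not be $1$-Lipschitz in that norm.

\begin{lemma}\label{lem:sharp}
Let $T\ge1$ and let $n\ge2$ be a power of two. There is an instance of Theorem~\ref{thm:main} with $t=0$ and $c_1=\dots=c_T=1$ in which $\norm{f(A,X)-f(A,\tilde X)}_2=\epsilon\sqrt n$.
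\end{lemma}

The example, built from a Hadamard matrix, is given in Appendix~\ref{app:sharp}.

\section{Generalization to Other Settings}

The remarks in this section describe the scope of Theorem~\ref{thm:main}. None of them is used in its proof.

\textbf{Fully Connected Networks.}
A GCN on one node with a self-loop is an ordinary feed-forward network, and biases cancel when two pre-activations are subtracted. The case $n=1$ of our proof therefore gives the bound $\epsilon\prod_ic_i$ of \cite[Theorem~6]{ennadir}.

\textbf{Directed Graphs.}
The formula for $\Ah$ still makes sense if $A$ is not symmetric, but $\norm{\Ah}_2$ may then exceed $1$. In this case the node-by-node viewpoint of \cite{abbahaddou} is useful, and it recovers the weaker of the two bounds in \eqref{eq:main}.

\begin{lemma}\label{lem:directed}
For every $A\in\{0,1\}^{n\times n}$ with positive row sums $d_u$, the trained network is $(\epsilon,\gamma)$-robust with $\gamma$ given by \eqref{eq:gamma}.
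\end{lemma}

Appendix~\ref{app:directed} contains the proof.

\textbf{Jointly Smooth Losses.}
Smoothness could also be understood as a condition on all the layers at once. The next lemma shows that the layerwise form \eqref{eq:training}, used both in \cite{ennadir} and here, cannot simply be exchanged for that one.

\begin{lemma}\label{lem:joint}
Replace the inequality in \eqref{eq:training} by the assumption that the full gradient is $L$-Lipschitz for the Euclidean norm on all the weights together. Then the bound \eqref{eq:gamma} can fail. However, \eqref{eq:main} holds with $c_i$ replaced by
\[
\norm{W_*^{(i)}}_2+2^t\Big(\sum_{j=1}^T\norm{W_0^{(j)}-W_*^{(j)}}_F^2\Big)^{1/2}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:joint}. The failure occurs because one layer can push another away from its optimum.

\section{Conclusion \& Limitations}

The initialization bound of \cite{ennadir} follows from two standard Lipschitz estimates once one notices that its walk factor is at least $\sqrt n$. This removes the node-by-node analysis and improves the dependence on the graph. Like the original, our result is only an upper bound and grows exponentially with $t$. It does not show that longer training or larger initial weights must make a model more vulnerable. We have not treated structural attacks or Graph Isomorphism Networks, which are the subject of separate theorems in \cite{ennadir}.

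\begin{thebibliography}{99}

\bibitem{thesis}
Y.~Abbahaddou.
\newblock Key principles of graph machine learning: Representation, robustness, and generalization.
\newblock Thesis, arXiv:2602.01139, 2026.

\bibitem{abbahaddou}
Y.~Abbahaddou, S.~Ennadir, J.~F. Lutzeyer, M.~Vazirgiannis, and H.~Bostr\"om.
\newblock Bounding the expected robustness of graph neural networks subject to node feature attacks.
\newblock In \emph{ICLR}, 2024. arXiv:2404.17947.

\bibitem{bollobas}
B.~Bollob\'as and P.~Erd\H{o}s.
\newblock Graphs of extremal weights.
\newblock \emph{Ars Combinatoria}, 50:225--233, 1998.

\bibitem{chung}
F.~R.~K. Chung.
\newblock \emph{Spectral Graph Theory}.
\newblock American Mathematical Society, 1997.

\bibitem{ennadir}
S.~Ennadir, J.~F. Lutzeyer, M.~Vazirgiannis, and E.~H. Bergou.
\newblock If you want to be robust, be wary of initialization.
\newblock In \emph{NeurIPS}, 2024. arXiv:2510.22652.

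\bibitem{hardt}
M.~Hardt, B.~Recht, and Y.~Singer.
\newblock Train faster, generalize better: Stability of stochastic gradient descent.
\newblock In \emph{ICML}, 2016.

\bibitem{kipf}
T.~N. Kipf and M.~Welling.
\newblock Semi-supervised classification with graph convolutional networks.
\newblock In \emph{ICLR}, 2017.

\bibitem{liao}
R.~Liao, R.~Urtasun, and R.~Zemel.
\newblock A PAC-Bayesian approach to generalization bounds for graph neural networks.
\newblock In \emph{ICLR}, 2021. arXiv:2012.07690.

\bibitem{oono}
K.~Oono and T.~Suzuki.
\newblock Graph neural networks exponentially lose expressive power for node classification.
\newblock In \emph{ICLR}, 2020.

\bibitem{schmidt}
M.~Schmidt and G.~Mateos.
\newblock Stability of flow models for graph signals.
\newblock arXiv:2607.07510, 2026.

\bibitem{sunlin}
T.~Sun and J.~Lin.
\newblock PAC-Bayesian adversarially robust generalization bounds for graph neural network.
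\newblock arXiv:2402.04038, 2024.

\bibitem{szegedy}
C.~Szegedy, W.~Zaremba, I.~Sutskever, J.~Bruna, D.~Erhan, I.~Goodfellow, and R.~Fergus.
\newblock Intriguing properties of neural networks.
\newblock In \emph{ICLR}, 2014.

\bibitem{yi}
X.~Yi.
\newblock Topology-aware PAC-Bayesian generalization analysis for graph neural networks.
\newblock arXiv:2604.10553, 2026.

\end{thebibliography}

\newpage
\appendix
\begin{center}
{\Large\bf Supplementary Material}
\end{center}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{theorem*}
Let $f$ be a $T$-layer GCN after $t\ge0$ epochs of training as in Section~\ref{sec:setup}, and put $c_i=2^t\norm{W_0^{(i)}}+2^{t+1}\norm{W_*^{(i)}}$. Whenever $\norm{X-\tilde X}_2\le\epsilon$,
\[
\norm{f(A,X)-f(A,\tilde X)}_F\;\le\;\epsilon\sqrt n\,\prod_{i=1}^Tc_i\;\le\;\epsilon\Big(\sum_{u\in V}\hat w_u\Big)\prod_{i=1}^Tc_i=\gamma .
\]
In particular, $f$ is $(\epsilon,\gamma)$-robust.
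\end{theorem*}

\begin{proof}
\emph{Step 1: the weights.}
By \eqref{eq:training}, an epoch multiplies the distance to $W_*^{(i)}$ by at most $1+\eta L\le2$. Hence
\[
\norm{W_t^{(i)}}\le\norm{W_*^{(i)}}+2^t\,\norm{W_0^{(i)}-W_*^{(i)}}\le c_i .
\]

\emph{Step 2: the layers.}
The matrix $\Ah$ is symmetric and similar to the row-stochastic matrix $D^{-1}A$, so $\norm{\Ah}_2\le1$. If $h^{(i)}$ and $\tilde h^{(i)}$ are the hidden states for $X$ and $\tilde X$, then, as $\phi^{(i)}$ is $1$-Lipschitz,
\[
\norm{h^{(i)}-\tilde h^{(i)}}_F\le\norm{\Ah\,(h^{(i-1)}-\tilde h^{(i-1)})\,W_t^{(i)}}_F\le c_i\,\norm{h^{(i-1)}-\tilde h^{(i-1)}}_F .
\]
Since $\norm{X-\tilde X}_F\le\sqrt n\,\norm{X-\tilde X}_2\le\epsilon\sqrt n$, this gives the first inequality.

\emph{Step 3: the walk sum.}
The vector $s$ with entries $s_u=\sqrt{d_u/n}\in[n^{-1/2},1]$ is fixed by $\Ah$, because $(\Ah s)_u=\sum_vA_{uv}/\sqrt{nd_u}=s_u$. As $\Ah$ has nonnegative entries,
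\[
\hat w=\Ah^{\,T-1}\one\;\ge\;\Ah^{\,T-1}s=s\;\ge\;n^{-1/2}\one .
\]
Thus $\sum_u\hat w_u\ge\sqrt n$, which gives the second inequality. Finally, $\norm{\cdot}_2\le\norm{\cdot}_F$, so $\mathcal R_\epsilon[f]\le\gamma$.
\end{proof}

\section{Proof of Lemma~\ref{lem:sharp}}\label{app:sharp}

\begin{proof}
Let $G$ be a perfect matching, so that $\Ah$ is a permutation matrix. Take $\phi^{(i)}(x)=|x|$, $W_0^{(i)}=I_n$ and $\mathcal L=\frac12\sum_i\norm{W^{(i)}}_F^2$. Then \eqref{eq:training} holds with $L=1$ and $W_*^{(i)}=0$, and $c_i=1$ at $t=0$.

Let $H$ be the $n\times n$ Kronecker power of $\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$. Its entries are $\pm1$ and $H^\top H=nI_n$. For $X=0$ and $\tilde X=\epsilon H/\sqrt n$ we therefore have $\norm{X-\tilde X}_2=\epsilon$. The first layer maps $\tilde X$ to $\epsilon\one\one^\top/\sqrt n$, and the later layers fix this matrix. Its spectral norm is $\epsilon\sqrt n$, while $f(A,X)=0$.
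\end{proof}

\section{Proof of Lemma~\ref{lem:directed}}\label{app:directed}

\begin{proof}
Step~1 of Appendix~\ref{app:main} does not involve the graph, so $\norm{W_t^{(i)}}\le c_i$. Let $\delta^{(i)}\in\mathbb R^n$ list the Euclidean lengths of the rows of $h^{(i)}-\tilde h^{(i)}$. Row $u$ of $\Ah$ has squared length $\sum_vA_{uv}/(d_ud_v)\le1$, so $\norm{X-\tilde X}_2\le\epsilon$ gives $\delta^{(1)}\le\epsilon c_1\one$. For $i\ge2$, the triangle inequality gives $\delta^{(i)}\le c_i\Ah\delta^{(i-1)}$. Hence $\delta^{(T)}\le\epsilon\big(\prod_ic_i\big)\hat w$. The spectral norm of a matrix is at most the sum of the lengths of its rows, and the claim follows.
\end{proof}

\section{Proof of Lemma~\ref{lem:joint}}\label{app:joint}

\begin{proof}
Let $G$ be a single edge with scalar features. Take two $\tanh$ layers with scalar weights $a,b$, and let $\mathcal L(a,b)=a^2+ab+b^2$. The Hessian has eigenvalues $1$ and $3$, so the full gradient is $3$-Lipschitz. Gradient descent with $\eta=1/3$ from $(0,3)$ gives $(a_t,b_t)=(2/3)^{t-1}(-1,1)$ for $t\ge1$, which converges to the minimum $(0,0)$. As $a_0=a_*=0$, formula \eqref{eq:gamma} gives $\gamma=0$. Yet at $t=1$ the network is $f(A,X)=-\tanh(\tanh X)$. This map is injective, so its risk is positive for every $\epsilon>0$.

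For the second claim, apply the doubling argument of Step~1 to the tuple of all the weights. Its Euclidean distance from the optimum after $t$ epochs is at most $2^t\big(\sum_j\norm{W_0^{(j)}-W_*^{(j)}}_F^2\big)^{1/2}$, and this distance bounds each $\norm{W_t^{(i)}-W_*^{(i)}}_2$. Steps~2 and~3 are unchanged.
\end{proof}

\end{document}
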